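# IDEAL DENOISING FOR BOUNDED NOISE: WHEN THE LOGARITHM DISAPPEARS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For iid noise with a known, compactly supported law, estimators are compared with the ideal keep-or-kill risk. If the noise has mass of order $t^\alpha$, $\alpha<2$, within distance $t$ of each end of its support (uniform, Rademacher, ...), the ideal risk is attained up to a constant in every orthonormal basis. For periodized compactly supported wavelets (Hölder continuous or Haar) this extends to $\alpha=2$. Hence the order of vanishing assumed in the logarithmic lower bound of Averkamp and Houdré cannot be reduced. For these wavelets and Beta$(\alpha,\beta)$ noise, the best ratio to the ideal risk is bounded if and only if $\max(\alpha,\beta)\le2$. For $\alpha<2<\beta$ it is $(\log n)^{(\beta-2)/(\beta-\alpha)}$, up to a factor of order $\log\log n$.

*Key words:* Wavelets, oracle inequalities, bounded noise, minimax. *AMS Classification:* 62G08, 62C20.

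## 1 Introduction

A signal with few large coefficients is easy to denoise once their positions are known. Finding the positions among $n$ possibilities usually multiplies the risk by $\log n$. This paper shows that for many familiar bounded noises the factor is only a constant.

The observations are
$$X_i=f_i+e_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $f$ is deterministic and the $e_i$ are iid, with a known compactly supported law $\mu$ of variance $\sigma^2>0$. Let $W$ be an orthogonal matrix with rows $\psi_\nu$, and let $\theta=Wf$. The ideal risk of Donoho and Johnstone [7] and the associated benchmark are
$$b(\theta)=\sum_\nu\min(\theta_\nu^2,\sigma^2),\qquad B_n(\theta,\sigma^2)=\sigma^2+b(\theta).$$
We study
$$R_n=\inf_{\hat\theta}\sup_{\theta\in\mathbb R^n}\frac{E\|\hat\theta-\theta\|^2}{B_n(\theta,\sigma^2)},$$
where the infimum is over all estimators.

For Gaussian noise $R_n\sim2\log n$ [7]. Finer methods replace $\log n$ by $\log(en/k)$ when there are $k$ large coefficients [1], [5]. Averkamp and Houdré [2] examined bounded noise. When $W$ is the identity, soft thresholding has a bounded ratio [2, Remark 2.2]. In a Hölder continuous wavelet basis its best ratio is of order $\log n$ for every bounded noise [2, Theorem 4.1], because the coarse coefficients are nearly Gaussian. Their Theorem 5.1 extends this lower bound to all estimators, for smooth unimodal densities vanishing to order at least two at both ends. They observe that any improvement must exploit the particular noise law.

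Such improvements are known in other formulations. A running maximum beats thresholding on some Besov balls under uniform or Rademacher noise [3, Remark 3.6]. Fast rates caused by the ends of the support are classical in location models [8], and are available adaptively in nonparametric regression [9]. The $\rho$-estimators of [4] handle uniform errors in Hellinger loss, but charge a weight for model selection, of order $k\log(en/k)$ for supports of size $k$. An $\ell_\infty$ version of the Lasso for uniform noise is studied in [14]. We know of no earlier result giving a bounded $R_n$ in a wavelet basis.

We prove that $R_n$ is bounded, uniformly over all orthonormal bases, when the mass within distance $t$ of each end is of order $t^\alpha$ with $\alpha<2$. For periodized compactly supported wavelets, Hölder continuous or Haar, and Beta$(\alpha,\beta)$ noise with $\alpha\le\beta$, we obtain the following orders.

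| exponents | order of $R_n$ |
|---|---|
| $\beta\le2$ | bounded |
| $\alpha<2<\beta$ | between $(\log n)^\gamma/\log\log n$ and $(\log n)^\gamma$, where $\gamma=\frac{\beta-2}{\beta-\alpha}$ |
| $\alpha=2<\beta$ | between $\log n/(\log\log n)^2$ and $\log n$ |
| $\alpha>2$ | $\log n$ |

The last line is essentially [2, Theorem 5.1]. The first shows that for densities vanishing to order zero or one, no diverging lower bound is possible. The second shows that every exponent in $(0,1)$ occurs.

Our estimator is built from pairwise comparisons, as in [4]. The new feature is that each candidate is charged for the energy of the coefficients which its rival sets to zero. The data then only have to control the error on the true support, and the cost of doing so does not involve $n$.

Section 2 defines the estimator. Section 3 treats arbitrary bases, and Section 4 the critical exponent for wavelets. Section 5 deals with noise that has little mass near one end. The lower bounds are in Section 6.

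Since $R_n$ is unchanged by a known affine transformation of the noise, we assume that $[0,1]$ is the smallest closed interval carrying $\mu$. We write $\|x\|_S^2=\sum_{i\in S}x_i^2$, and $\|\eta\|_0$ for the number of nonzero coordinates of $\eta$. A vector $v$ is *$K$-sparse* if $\|Wv\|_0\le K$. Positive constants $c,C$ depend only on $\mu$ and, from Section 4 on, on the wavelet. A constant $C_\varepsilon$ may also depend on $\varepsilon\in(0,1)$. The relation $x\asymp y$ means $cy\le x\le Cy$.

## 2 The ideal method and pairwise comparisons

For $a\in\{0,1\}$ and $t>0$, let
$$F_a(t)=P(|e_1-a|\le t),\qquad w_a(t)=t^2/F_a(t).$$
For $0\le\alpha\le2$, call the edge $a$ *$\alpha$-hard* if
$$F_a(y)\ge c\,(y/t)^\alpha F_a(t),\qquad 0<y\le t.$$
This holds whenever $F_a(t)\asymp t^{\alpha'}$ on $(0,1]$ with $0\le\alpha'\le\alpha$, in particular when $\mu$ has an atom at $a$. It implies
$$y^2\le w_a(y)\le Cw_a(t)\quad(y\le t),\qquad w_a(y)\le Cy^{2-\alpha}\quad(y\le1). \tag{2.1}$$

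The candidates for $\theta$ are the points $\eta\in\mathbb Z^n$. Given $\Lambda\ge1$, a function $\ell(x)\ge\operatorname{dist}(x,[0,1])^2$ and a statistic $G(\eta)\ge0$, set
$$D(\eta)=\sum_i\ell\big(X_i-(W^T\eta)_i\big),\qquad \Gamma(\eta)=D(\eta)+\Lambda\|\eta\|_0+G(\eta).$$
Except in Section 5, we use $\Lambda=1$, $G=0$ and
$$\ell=0\text{ on }[0,1],\qquad \ell(-y)=w_0(y),\qquad\ell(1+y)=w_1(y)\quad(y>0). \tag{2.2}$$

For $\kappa>0$, define the antisymmetric comparison
$$T(\eta,\eta')=\sum_{\nu:\,\eta'_\nu=0}\eta_\nu^2-\sum_{\nu:\,\eta_\nu=0}(\eta'_\nu)^2+\kappa\big(\Gamma(\eta)-\Gamma(\eta')\big),$$
and let $\Upsilon(\eta)=\sup_{\eta'}T(\eta,\eta')\ge0$. List $\mathbb Z^n$ starting with $0$. **The estimator $\hat\theta$ is the first candidate with $\Upsilon(\hat\theta)\le\inf\Upsilon+1$.**

For the analysis, fix $\theta$ and a nearest point $\theta^\circ\in\mathbb Z^n$. Let $J$ be the support of $\theta^\circ$, $k=|J|$ and $r=W^T(\theta-\theta^\circ)$. Then
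$$k+\|r\|^2\le5\sum_\nu\min(\theta_\nu^2,1)\le5\sigma^{-2}b(\theta). \tag{2.3}$$

To a candidate $\eta$ associate
$$v=W^T(\eta-\theta^\circ),\qquad K=k+\|\eta\|_0.$$
The vector $v$ is $K$-sparse, and the residuals of $\eta$ are $e_i+r_i-v_i$. Let $P_J$ be the coordinate projection on $J$. Round each coordinate of $P_J(\eta-\theta^\circ)$ towards zero to a multiple of $\sqrt\Lambda$, apply $W^T$, and call the result $z$. It belongs to the deterministic lattice $\mathcal Z=W^T(\sqrt\Lambda\,\mathbb Z^J)$, and
$$\|z\|^2\le\langle z,v\rangle,\qquad\|z\|\le\|v\|,\qquad\|P_J(\eta-\theta^\circ)\|^2\le2\|z\|^2+2\Lambda k. \tag{2.4}$$
Finally put
$$t_i=|z_i|/16,\qquad m(S)=\sum_{i\in S}t_i^2,$$
$$A=\{i:0<|z_i|<16,\ |r_i|\le|z_i|/8\},\qquad H_u=\{i:z_i\ne0,\ v_i/z_i\ge u\}.$$
The objects $t_i$, $m$ and $A$ depend on $\eta$ only through $z$.

**Theorem 2.1** *Suppose that there is a constant $C_0$ such that, for each $\theta$, some random variable $V\ge0$ satisfies almost surely*
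$$m(A\cap H_{1/2})\le2^{-16}\|v\|^2+C_0\Gamma(\eta)+V\qquad\text{for all }\eta\in\mathbb Z^n. \tag{2.5}$$
*Take $\kappa=2^{14}(C_0+1)$. Then almost surely, with $C$ depending only on $C_0$,*
$$\|\hat\theta-\theta\|^2\le C\big(\Gamma(\theta^\circ)+V+\|r\|^2+\Lambda k\big).$$

**Proof:** By (2.4), $\|z\|^2\le\frac12\|z\|^2+\|z\|_{H_{1/2}}\|v\|$. Therefore
$$2\|z\|^2\le\tfrac18\|v\|^2+32\|z\|^2_{H_{1/2}}.$$
Let $i\in H_{1/2}\setminus A$. Either $z_i^2<64r_i^2$, or $|z_i|\ge16$ and $|v_i-r_i|\ge3|z_i|/8$. In the second case the $i$th residual is at distance at least $|z_i|/4$ from $[0,1]$. Hence
$$\|z\|^2_{H_{1/2}}\le256\,m(A\cap H_{1/2})+64\|r\|^2+16D(\eta).$$
With (2.4) and (2.5), this gives
$$\|P_J(\eta-\theta^\circ)\|^2\le\tfrac14\|v\|^2+\tfrac\kappa2\Gamma(\eta)+2^{13}(V+\|r\|^2+\Lambda k).$$

In $T(\theta^\circ,\eta)$, the first sum is at most $\|P_J(\eta-\theta^\circ)\|^2$, and the second equals $\|v\|^2-\|P_J(\eta-\theta^\circ)\|^2$. Thus, for all $\eta$,
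$$T(\theta^\circ,\eta)\le\Xi-\tfrac12\|\eta-\theta^\circ\|^2,\qquad \Xi:=\kappa\Gamma(\theta^\circ)+2^{14}(V+\|r\|^2+\Lambda k).$$
In particular $\Upsilon(\theta^\circ)\le\Xi$. By antisymmetry,
$$\tfrac12\|\hat\theta-\theta^\circ\|^2-\Xi\le T(\hat\theta,\theta^\circ)\le\Upsilon(\hat\theta)\le\Xi+1.$$
If $k=0$, then either $\hat\theta=0=\theta^\circ$, or $1<\Upsilon(0)\le\Xi$. So in all cases $\|\hat\theta-\theta^\circ\|^2\le6\Xi+2k$. Since $\|\theta-\theta^\circ\|=\|r\|$, the result follows. □

When $k=0$, the set $A$ is empty and (2.5) holds with $V=0$. **In verifying (2.5) we therefore assume $k\ge1$.**

To verify it we use the observations whose noise is close to an edge. Fix $z\in\mathcal Z$. For $i\in A$, let $a(i)=0$ if $z_i>0$ and $a(i)=1$ if $z_i<0$. Set
$$\xi_i=w_{a(i)}(t_i)\,\mathbf 1_{\{|e_i-a(i)|\le t_i\}},\qquad\xi(S)=\sum_{i\in S}\xi_i.$$
For fixed $z$ the $\xi_i$ are independent, and $E\xi_i=t_i^2$.

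If $i\in A\cap H_{1/4}$, then $v_i-r_i$ has the sign of $z_i$ and modulus at least $2t_i$. If also $\xi_i\neq0$, the $i$th residual lies beyond the edge $a(i)$ by at least $t_i$. When both edges are 2-hard, (2.1) and (2.2) thus give
$$\xi(A\cap H_{1/4})\le CD(\eta). \tag{2.6}$$
Under the same assumptions,
$$ED(\theta^\circ)\le C\|r\|^2. \tag{2.7}$$
Indeed, $e_i+r_i$ crosses the edge $a$ with probability at most $F_a(|r_i|)$, and its loss is then at most $Cw_a(|r_i|)$.

It remains to compare $m$ with $\xi$ on suitable families of sets.

**Lemma 2.2** *For $z\in\mathcal Z$ and integers $j,K\ge1$, let $\mathcal S_{z,j,K}$ be a nonempty deterministic family of subsets of $A$. Assume that $w_{a(i)}(t_i)\le\tau_j$ on each of its members. For each $\varepsilon\in(0,1)$ there is a random variable $\zeta\ge0$ with $E\zeta\le1$ such that, for all $z,j,K$ and $S\in\mathcal S_{z,j,K}$,*
$$m(S)\le2\xi(S)+2\tau_j\Big(\log|\mathcal S_{z,j,K}|+\frac{\varepsilon\|z\|^2}{\Lambda}+C_\varepsilon k+j+K+\zeta\Big).$$

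**Proof:** Since $e^{-x}\le1-x/2$ on $[0,1]$, independence gives $Ee^{-\xi(S)/\tau_j}\le e^{-m(S)/(2\tau_j)}$. Take $C_\varepsilon=\log\sum_{q\in\mathbb Z}e^{-\varepsilon q^2}$ and
$$\zeta=\sum_{z,j,K}\ \sum_{S\in\mathcal S_{z,j,K}}\exp\Big(\frac{m(S)-2\xi(S)}{2\tau_j}-\log|\mathcal S_{z,j,K}|-\frac{\varepsilon\|z\|^2}{\Lambda}-C_\varepsilon k-j-K\Big).$$
Then $E\zeta\le1$, and each exponent $x$ in this sum satisfies $x\le e^x\le\zeta$. □

## 3 Distributions with hard edges

Our first result needs no assumption on the basis. It also dispenses with the additive $\sigma^2$ of the benchmark.

**Theorem 3.1** *Let the observations be given by (1.1), and let both edges of $\mu$ be $\alpha$-hard for some $\alpha<2$. There is a constant $C$, depending only on $\mu$, such that for every $n$ and every orthogonal matrix $W$, the estimator of Section 2 with a suitable $\kappa=\kappa(\mu)$ satisfies*
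$$E\|\hat\theta-\theta\|^2\le C\sum_\nu\min(\theta_\nu^2,\sigma^2)\qquad\text{for all }\theta\in\mathbb R^n.$$

**Proof:** By orthogonality, few basis vectors can be large on a given small set of coordinates. The next lemma turns this into a count that does not involve $n$. Its random selection is a variant of Maurey's method [10].

**Lemma 3.2** *Let $Q$ be a set of $L$ coordinates on which $z$ does not vanish. Let $K\ge1$ and $0<\delta<1$. There is a family $\mathcal S$ of subsets of $Q$ with*
$$\log|\mathcal S|\le2\delta L+K\big(1+3\log(1/\delta)\big)$$
*such that every $K$-sparse $v$ admits a vector $\tilde v$ satisfying*
$$\|v-\tilde v\|_Q^2\le2\delta\|v\|^2,\qquad\{i\in Q:\tilde v_i/z_i\ge3/8\}\in\mathcal S.$$

*Proof of the lemma.* Let $p_\nu=\min(1,\|\psi_\nu\|_Q^2/\delta)$. The columns of $W$ have norm one, so $\sum_\nu p_\nu\le L/\delta$. Let $\mathcal U$ consist of the index sets $U$ with $|U|\le K$ and $\prod_{\nu\in U}p_\nu\ge e^{-K}$. Then
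$$|\mathcal U|(\delta^2/e)^K\le\prod_\nu(1+\delta^2p_\nu)\le e^{\delta L}.$$

Let $\mathcal S$ consist of the sets $\{i\in Q:\tilde v_i/z_i\ge3/8\}$ with $\tilde v\in\operatorname{span}(\psi_\nu:\nu\in U)$ and $U\in\mathcal U$. For fixed $U$, these are the nonnegativity sets of an affine space of functions of dimension at most $K$. Such a class has VC dimension at most $K$ [13]. By Sauer's lemma [11], it has at most $\sum_{h\le K}\binom Lh\le\delta^{-K}e^{\delta L}$ members. This proves the bound on $|\mathcal S|$.

Write $v=\sum_\nu c_\nu\psi_\nu$. Put each $\nu$ with $c_\nu\ne0$ in a random set $U$, independently and with probability $p_\nu$. For $\tilde v=\sum_{\nu\in U}c_\nu\psi_\nu/p_\nu$,
$$E\|v-\tilde v\|_Q^2=\sum_{p_\nu>0}c_\nu^2\|\psi_\nu\|_Q^2\frac{1-p_\nu}{p_\nu}\le\delta\|v\|^2,\qquad E\sum_{\nu\in U}\log\frac1{p_\nu}\le\frac Ke.$$
By Markov's inequality, the approximation bound fails with probability at most $1/2$, and $U\notin\mathcal U$ with probability at most $1/e$. Some outcome has both properties. □

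Returning to the theorem, split $A$ into the sets
$$A_j=\{i\in A:2^{-j}\le t_i<2^{1-j}\},\qquad j\ge1.$$
We have $|A_j|\le4^j\|z\|^2$. By (2.1), on $A_j$,
$$t_i^2\le w_{a(i)}(t_i)\le\tau_j:=C2^{-j(2-\alpha)}.$$
Lemma 3.2 with $Q=A_j$ and $\delta=\varepsilon4^{-j}$ yields deterministic families with
$$\log|\mathcal S_{z,j,K}|\le2\varepsilon\|z\|^2+C_\varepsilon jK.$$

Given $\eta$ and $j$, let $\tilde v$ and $S_j\in\mathcal S_{z,j,K}$ be the vector and set supplied by that lemma. Put
$$N_j=\{i\in A_j:|v_i-\tilde v_i|\ge|z_i|/8\}.$$
Since $|z_i|/8\ge2^{1-j}$ on $A_j$, we have $|N_j|\le\varepsilon\|v\|^2$. Moreover,
$$A_j\cap H_{1/2}\subset S_j\cup N_j,\qquad S_j\subset(A_j\cap H_{1/4})\cup N_j.$$
Lemma 2.2, with $\|z\|\le\|v\|$ and $k\le K$, now gives
$$m(A_j\cap H_{1/2})\le2\xi(A_j\cap H_{1/4})+\tau_j\big(9\varepsilon\|v\|^2+C_\varepsilon jK+2\zeta\big).$$

Because $\alpha<2$, the series $\sum_jj\tau_j$ converges. Summing over $j$ and using (2.6),
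$$m(A\cap H_{1/2})\le C\varepsilon\|v\|^2+CD(\eta)+C_\varepsilon(\|\eta\|_0+k+\zeta).$$
For a small fixed $\varepsilon$, this is (2.5) with $V=C(k+\zeta)$, and $EV\le Ck$. Theorem 2.1, (2.7) and (2.3) finish the proof. □

**Remark 3.3** The theorem covers all finitely supported laws, the uniform, arcsine and semicircle laws, and any compactly supported law with atoms at both ends. For these noises a vector with $k$ nonzero coefficients is estimated with risk $O(k)$, whatever the basis and the dimension.

## 4 Critical edges

For the triangular and Epanechnikov densities, $F_a(t)\asymp t^2$. The series in the last proof then diverges, and we use the localization of wavelets instead.

From now on $n\ge4$ is a power of two. A *wavelet transform* is the periodized discrete transform of a fixed orthonormal multiresolution analysis, whose functions $\phi,\psi$ have compact support and are either Hölder continuous, of exponent $\rho\in(0,1]$, or the Haar functions. Its rows are the constant $n^{-1/2}$, to which we give the scale $n$, and
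$$\psi_\nu(i)=s^{-1/2}\sum_{q\in\mathbb Z}\int\psi\Big(\frac{y+i+qn}{s}-l\Big)\phi(y)\,dy,$$
with scale $s=s_\nu\in\{2,4,\dots,n\}$ and $0\le l<n/s$.

By this formula, $\psi_\nu$ is supported on an arc $I_\nu$ of $\mathbb Z/n\mathbb Z$ with at most $Cs_\nu$ points. Each point lies in at most $C$ arcs of a given scale, and $|\psi_\nu(i)|\le Cs_\nu^{-1/2}$. In the Hölder case we also have
$$|\psi_\nu(i+h)-\psi_\nu(i)|\le Cs_\nu^{-1/2}(|h|/s_\nu)^\rho. \tag{4.1}$$

**Theorem 4.1** *Let the observations be given by (1.1), let both edges of $\mu$ be 2-hard, and let $W$ be a wavelet transform. With $\kappa$ and $C$ depending only on $\mu$ and the wavelet, the estimator of Section 2 satisfies*
$$E\|\hat\theta-\theta\|^2\le C\sum_\nu\min(\theta_\nu^2,\sigma^2)\qquad\text{for all }\theta\in\mathbb R^n.$$

**Proof:** We keep a general $\Lambda$ until the last step, for use in Section 5. An *$M$-step function* is a function on $\{1,\dots,n\}$ that is constant on each piece of a partition into at most $M$ intervals. Two deterministic lemmas replace Lemma 3.2.

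**Lemma 4.2** *For every $K$-sparse $v$ there are $\lceil C_\varepsilon K\rceil$-step functions $v^-\le v\le v^+$ with $\|v^+-v^-\|^2\le\varepsilon\|v\|^2$.*

*Proof of the lemma.* For the Haar basis take $v^\pm=v$. Otherwise we use the following bound, familiar from nonlinear approximation [12]. For any index set $U$,
$$\Big\|\sum_{\nu\in U}s_\nu^{-1/2}\mathbf 1_{I_\nu}\Big\|^2\le C\sum_{\nu\in U}s_\nu^{-1}|I_\nu|\le C|U|. \tag{4.2}$$
It holds because the scales are geometric and the overlap at each scale is bounded, so that at each point the sum is at most $C$ times its largest term.

Rank the nonzero coefficients $c_\nu$ of $v$ by decreasing modulus. For $0\le h\le h_0=\lfloor\log_2K\rfloor$, let $U_h$ hold the indices with rank in $[2^h,2^{h+1})$. Then $|U_h|\le2^h$, and $|c_\nu|\le2^{-h/2}\|v\|$ on $U_h$.

Fix $q\ge1$ and let $q_h=\lceil q2^{(h_0-h)/2}\rceil$. For $\nu\in U_h$, cut $I_\nu$ into at most $q_h$ arcs of diameter at most $|I_\nu|/q_h$. On each of them replace $c_\nu\psi_\nu$ by its minimum, respectively its maximum. Summing over $\nu$ defines $v^-$ and $v^+$. The number of arcs used is at most $\sum_h2^hq_h\le CqK$. By (4.1) and (4.2),
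$$\|v^+-v^-\|\le C\sum_{h\le h_0}q_h^{-\rho}\,2^{-h/2}\|v\|\,|U_h|^{1/2}\le Cq^{-\rho}\|v\|.$$
It suffices to take $q$ large. □

**Lemma 4.3** *Fix $z$, a set $Q\subset A$ and an integer $M\ge1$. There is a family $\mathcal S$ of subsets of $Q$ with*
$$\log|\mathcal S|\le2\varepsilon\,m(Q)/\Lambda+C_\varepsilon M$$
*such that, for every $M$-step function $g$, the set $S=\{i\in Q:t_i\le g_i\}$ contains some $S'\in\mathcal S$ with $m(S\setminus S')\le6\Lambda M$.*

*Proof of the lemma.* Divide $Q$ into consecutive cells according to the value of $\lfloor m(Q\cap[1,i])/\Lambda\rfloor$. There are at most $N=\lfloor m(Q)/\Lambda\rfloor+1$ cells. Since $t_i^2<1\le\Lambda$, each has mass at most $2\Lambda$.

For each interval $I$ of the partition defining $g$, let $I'$ be the union of the cells contained in $I$. Then $m((Q\cap I)\setminus I')\le4\Lambda$. Order $I'$ by increasing $t_i$, breaking ties by position. The set $S\cap I'$ is an initial segment of this order. Let $y_I=\lfloor m(S\cap I')/\Lambda\rfloor$, and keep the longest initial segment of mass at most $\Lambda y_I$. It lies in $S\cap I'$ and misses at most $2\Lambda$ of its mass. Let $S'$ be the union of the segments kept.

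The set $S'$ is determined by three nonnegative integers per interval: the number of cells skipped since the previous nonempty $I'$, the number of cells in $I'$, and $y_I$. All three are taken to be zero if $I'$ is empty. These integers sum to at most $2N$, so the number of possible sets $S'$ is at most
$$\binom{2N+3M}{3M}\le\varepsilon^{-3M}(1+\varepsilon)^{2N+3M}.\qquad\square$$

For a candidate $\eta$, take $v^\pm$ from Lemma 4.2 and put
$$H'=\{i:z_i>0,\ v_i^-\ge4t_i\}\cup\{i:z_i<0,\ v_i^+\le-4t_i\}.$$
Then $H'\subset H_{1/4}$. On $H_{1/2}\setminus H'$ we have $v_i^+-v_i^-\ge4t_i$, and so
$$m(H_{1/2}\setminus H')\le\varepsilon\|v\|^2. \tag{4.3}$$

For each $z$, let $A'\subset A$ be a deterministic set on which $w_{a(i)}(t_i)\le C\Lambda$. Let $Q_1$ and $Q_2$ be its parts where $z_i>0$ and $z_i<0$. The sets $Q_1\cap H'$ and $Q_2\cap H'$ have the form required in Lemma 4.3, with $g=v^-/4$ and $g=-v^+/4$, and $M=\lceil C_\varepsilon K\rceil$.

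Apply Lemma 2.2 to the resulting families, for $j=1,2$ and $\tau_j=C\Lambda$. Since $m(Q_j)\le\|z\|^2\le\|v\|^2$, we obtain, simultaneously for all $\eta$,
$$m(A'\cap H')\le2\xi(A'\cap H')+C\varepsilon\|v\|^2+C_\varepsilon\Lambda(K+\zeta). \tag{4.4}$$

Under the present hypotheses $\Lambda=1$, and (2.1) allows $A'=A$. For small $\varepsilon$, (4.3), (4.4) and (2.6) give (2.5) with $V=C(k+\zeta)$. Theorem 2.1, (2.7) and (2.3) finish the proof. □

**Remark 4.4** A density that vanishes to order exactly $d$ at an edge has $F_a(t)\asymp t^{d+1}$. Theorem 5.1 of [2] gives $R_n\ge c\log n$ for $d\ge2$, under its smoothness and unimodality assumptions. Theorem 4.1 gives $R_n\le C$ for $d=0$ and $d=1$.

## 5 Distributions with one soft edge

Suppose now that there is little mass near the edge $1$. A small shift towards that edge seldom takes an observation out of $[0,1]$. It does leave a gap next to the other edge, and we add a term to the criterion that detects such gaps.

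**Theorem 5.1** *Let the observations be given by (1.1), with $F_0(t)\asymp t^\alpha$ and $F_1(t)\asymp t^\beta$ on $(0,1]$, where $0\le\alpha<2<\beta$. Let $W$ be a wavelet transform and $\gamma=(\beta-2)/(\beta-\alpha)$. There is an estimator such that*
$$E\|\hat\theta-\theta\|^2\le C\big(1+(\log n)^\gamma\,b(\theta)\big)\qquad\text{for all }\theta\in\mathbb R^n.$$

**Proof:** Set
$$t_*=(\log n)^{-1/(\beta-\alpha)},\qquad\Lambda=(\log n)^\gamma=t_*^{2-\beta}=t_*^{2-\alpha}\log n.$$
Keep (2.2) on $(-\infty,1]$, but let $\ell(1+y)=\Lambda+y^2$ for $y>0$. Since $F_1(y)\le\min(1,Cy^2)$, the argument for (2.7) gives
$$ED(\theta^\circ)\le C\Lambda\|r\|^2. \tag{5.1}$$

Let $\mathcal T=\{2^{-j}t_*:0\le j\le\log_2n\}$. Choose $c_0>0$ with $F_0(t/2)\ge c_0t^\alpha$ on $(0,1]$. For an interval $I$ and $t\in\mathcal T$, let $N_{I,t}(\eta)$ count the $i\in I$ with $X_i-(W^T\eta)_i\le t$. Define
$$G(\eta)=\max\sum_I\Big(|I|u_I^2-\frac8{c_0}\big(u_I^{2-\alpha}N_{I,u_I}(\eta)+\Lambda\big)\Big).$$
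The maximum is over all families of disjoint intervals, including the empty family, and all choices of $u_I\in\mathcal T$. Thus $0\le G\le n$.

We first bound $G(\theta^\circ)$. Let $I_t=\{i\in I:|r_i|\le t/2\}$, so that $|I\setminus I_t|\,t^2\le4\|r\|_I^2$. Every $i\in I_t$ with $e_i\le t/2$ is counted in $N_{I,t}(\theta^\circ)$. Hence
$$Ee^{-N_{I,t}(\theta^\circ)}\le\exp\big(-c_0t^\alpha|I_t|/2\big).$$
With probability at least $1-n^{-4}$, therefore,
$$c_0t^\alpha|I_t|\le2N_{I,t}(\theta^\circ)+8\log n.$$
There are at most $n^3$ pairs $(I,t)$, and $t^{2-\alpha}\log n\le\Lambda$ on $\mathcal T$. So $G(\theta^\circ)\le4\|r\|^2$ with probability at least $1-1/n$, and
$$EG(\theta^\circ)\le4\|r\|^2+1. \tag{5.2}$$

To check (2.5), let
$$A'=\{i\in A:z_i>0\ \text{ or }\ t_i\ge t_*\}.$$
For $t_*\le t<1$ we have $w_1(t)\le Ct^{2-\beta}\le C\Lambda$. Thus (4.4) applies. Every residual beyond the edge $1$ now costs at least $\Lambda$, so the argument for (2.6) also gives $\xi(A'\cap H')\le CD(\eta)$.

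It remains to bound the mass of $S=(A\setminus A')\cap H'$. On $S$ we have $t_i<t_*$ and $v_i^+\le-4t_i$. Consider the intervals $I$ of the partition defining $v^+$ that meet $S$. Those with $\max_{i\in S\cap I}t_i<t_*/n$ contribute at most $1$ to $m(S)$ in total. For each of the others, choose $u_I\in\mathcal T$ between this maximum and twice this maximum. Then
$$m(S)\le1+\sum_I|I|u_I^2,\qquad v\le-2u_I\ \text{ on }I.$$

If $i$ is counted in $N_{I,u_I}(\eta)$, then $e_i+r_i\le u_I+v_i\le-u_I$. By (2.1), $\ell(e_i+r_i)\ge cu_I^{2-\alpha}$. Consequently $\sum_Iu_I^{2-\alpha}N_{I,u_I}(\eta)\le CD(\theta^\circ)$, and the definition of $G$ gives
$$m(S)\le1+G(\eta)+CD(\theta^\circ)+C_\varepsilon\Lambda K.$$
Together with (4.3) and (4.4), this proves (2.5) for small $\varepsilon$, with
$$V=C\big(\Lambda(k+\zeta)+D(\theta^\circ)\big).$$
Theorem 2.1, (5.1), (5.2) and (2.3) finish the proof. □

## 6 Near minimaxity

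We now show that the critical exponent $2$ and the power $\gamma$ cannot be improved. The hypotheses below hold for every Beta density, after a reflection if necessary.

**Theorem 6.1** *Let the observations be given by (1.1), and let $W$ be a wavelet transform. Let $\mu$ have a density $p\in C^1(0,1)$ such that, for some $0<\alpha\le\beta$,*
$$p(x)\asymp x^{\alpha-1}(1-x)^{\beta-1},\qquad\frac{|p'(x)|}{p(x)}\le\frac C{x(1-x)}.$$
*Then, for all large $n$:*

*(i) if $\beta\le2$, then $R_n\le C$;*

*(ii) if $\alpha<2<\beta$ and $\gamma=(\beta-2)/(\beta-\alpha)$, then $c(\log n)^\gamma/\log\log n\le R_n\le C(\log n)^\gamma$;*

*(iii) if $\alpha=2<\beta$, then $c\log n/(\log\log n)^2\le R_n\le C\log n$;*

*(iv) if $\alpha>2$, then $R_n\asymp\log n$.*

**Proof:** The upper bounds in (i) and (ii) are Theorems 4.1 and 5.1. The bound $C\log n$ holds for every bounded noise, by soft thresholding of the centered data and Hoeffding's inequality [2, Section 2].

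For the lower bounds we hide a signal in one of many positions. The change of measure below is in the spirit of the constrained risk inequality of [6]. Write $P_g$ for the law of $X$ when $f=g$, and let $\mathcal L_g=\prod_ip(X_i-g_i)/p(X_i)$, with the value $\infty$ if a denominator vanishes.

**Lemma 6.2** *Let $g^1,\dots,g^q$ be cyclic shifts of $g$ with disjoint supports, and let $B_n(Wg^j,\sigma^2)\le B$ for all $j$. If $P_g(\mathcal L_g\le q)\ge1/2$, then $R_n\ge\|g\|^2/(8B)$.*

*Proof of the lemma.* Let $\hat\theta$ have worst-case ratio $R<\infty$, and put $\hat f=W^T\hat\theta$. Then $E_0\|\hat f\|^2\le R\sigma^2$. So the support $S$ of some $g^j$ satisfies $E_0\|\hat f\|_S^2\le R\sigma^2/q$. For $\Omega=\{\mathcal L_{g^j}\le q\}$, it follows that $E_{g^j}\|\hat f\|_S^2\mathbf 1_\Omega\le R\sigma^2$. Integrating
$$\|g\|^2\le2\|\hat f-g^j\|^2+2\|\hat f\|_S^2$$
over $\Omega$ under $P_{g^j}$ gives $\|g\|^2/2\le2RB+2R\sigma^2\le4RB$. □

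To apply the lemma, let $h(u)$ be $u^\alpha$, $u^2\log(1/u)$ or $u^2$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$, with $h(0)=0$. For $|u|\le1/8$, let $O_u=(0,1-2u)$ if $u\ge0$, and $O_u=(2|u|,1)$ if $u<0$. With $\lambda=\min(\alpha,1)$, we claim that
$$\int_{O_u}\Big(\frac{p(x)}{p(x+u)}\Big)^\lambda p(x)\,dx\le1+Ch(|u|). \tag{6.1}$$

Let $u>0$. On $(0,u]$ we have $p(x+u)\asymp u^{\alpha-1}$. Since $(\alpha-1)(1+\lambda)>-1$, this range contributes at most $Cu^\alpha$. On $(u,1-2u)$, the bound on $p'/p$ shows that $y=p(x)/p(x+u)$ satisfies $y\asymp1$ and $|y-1|\le Cu/(x(1-x))$. By concavity,
$$y^\lambda\le1+\lambda(y-1)=1+\lambda(1-1/y)+\lambda(y-1)^2/y.$$
Integrated against $p$ over this range, the three terms contribute at most
$$1,\qquad\mu([u,2u])\le Cu^\alpha,\qquad Cu^2\int_u^{1-2u}x^{\alpha-3}(1-x)^{\beta-3}\,dx\le Ch(u).$$
This proves (6.1) for $u>0$. For $u<0$, exchange the edges and use $\beta\ge\alpha$.

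Under $P_g$ we have $\mathcal L_g=\prod_ip(e_i)/p(e_i+g_i)$. If $\|g\|_\infty\le1/8$, then (6.1) and Markov's inequality give
$$P_g(\mathcal L_g>q)\le\sum_i\mu(O_{g_i}^c)+q^{-\lambda}\exp\Big(C\sum_ih(|g_i|)\Big). \tag{6.2}$$

Let $\delta>0$ be a small constant. For (iv), we use a middle level as in [2]. Take $g=\sqrt{\delta\log n}\,\psi_\nu$ with $s_\nu\asymp\sqrt n$. That level contains $q\ge c\sqrt n$ rows with disjoint supports, and we may take $B=2\sigma^2$. The right side of (6.2) is at most
$$C\|g\|^2\|g\|_\infty^{\alpha-2}+q^{-\lambda}n^{C\delta},$$
which tends to zero. Lemma 6.2 gives $R_n\ge c\log n$.

For (ii) and (iii), the signal must point towards the soft edge only. Let $t_*=(\log n)^{-1/(\beta-\alpha)}$, and let $L$ be the largest power of two not exceeding $\delta\log n/h(t_*)$. Take the $q=n/L$ signals $g=t_*\mathbf 1_I$, where $I$ runs through the dyadic blocks of length $L$. Since $h(t_*)\ge t_*^\alpha$ for large $n$, the right side of (6.2) is at most
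$$CLt_*^\beta+q^{-\lambda}n^{C\delta}\le C\delta+o(1)\le1/2.$$
Also $\|g\|^2=Lt_*^2$ is of order $(\log n)^\gamma$ in case (ii), and of order $\log n/\log\log n$ in case (iii).

It remains to bound the benchmark. A nonconstant row has zero sum, so it is orthogonal to $\mathbf 1_I$ unless its arc contains an endpoint of $I$. Hence at most $C$ coefficients of $g$ are nonzero at each scale $s$. Each of them satisfies
$$\langle g,\psi_\nu\rangle^2\le Ct_*^2\min(s,L)^2/s=C\|g\|^2\min(s/L,L/s).$$
Summing over dyadic $s$ gives
$$B_n(Wg,\sigma^2)\le C\log(2+\|g\|^2)\le C\log\log n.$$
Lemma 6.2 now yields (ii) and (iii). □

**Remark 6.3** In (ii), the factor $\log\log n$ is the cost of writing an indicator in the wavelet basis. Suppose instead that the Haar transform is stopped at the block length $L$ above, and its scaling coefficients are retained. Then $g$ has a single nonzero coefficient. Lemma 4.2, and hence Theorem 5.1, remains valid for this basis. So for it $R_n\asymp(\log n)^\gamma$, with no gap.

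## 7 Concluding remarks

For bounded noise, the near normality of the coarse wavelet coefficients limits thresholding but need not limit other estimators. The coefficients are dependent, and the constraint that the noise stays in $[0,1]$ can carry enough information to remove the whole logarithm. For Beta noise it does so exactly when both exponents are at most two.

Two questions about rates are not settled here. One is the power of $\log\log n$ in parts (ii) and (iii) of Theorem 6.1. The other is whether Theorem 4.1 holds in every orthonormal basis.

The upper bounds concern what is statistically attainable. The estimator uses the exact endpoints of the noise and the behavior of $\mu$ near them, and its constants are large. We do not give an efficient algorithm for it.
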